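# Double Cross Validation and the Number of Folds: Two Transitions and an Airy Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double cross validation (DCV) selects the number of factors by leaving out observations, in $K$ folds, and then variables. We ask how $K$ affects the accuracy of the criterion. In a Gaussian factor model with $n$ observations and $p\sim\rho n$ variables, consider the increase in DCV caused by one surplus factor, normalized to have limit one. Its mean squared error is asymptotically $2/n+12(1+\rho^{-1/2})^2K^4/n^2$ for $K\le n^{1/3-\varepsilon}$, and is $n^{-2/3+o(1)}$ for $K\ge n^{1/3}$. The usual standard error is therefore asymptotically correct if and only if $K=o(n^{1/4})$. The limit law is normal when $K$ diverges in the first range. For leave-one-out it is a functional of the Airy point process with infinite variance.

## 1. Introduction

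The number of factors is usually chosen by an information criterion (Bai and Ng, 2002) or by cross validation (CV). Zeng, Xia and Zhang (2019) proposed DCV, which estimates the loadings without one fold of observations and then predicts each variable of that fold from the other variables. Their theory concerns folds of size $o(n^{1/3})$. Its key step, their Lemma 13, is that a cross-validated noise eigenvalue has vanishing variance. In their simulations, ten folds and leave-one-out behave alike. This raises a question: how large is that variance, and does it really not depend on $K$?

Work on CV for factor models mainly concerns consistency and expected error; see Owen and Perry (2009), Wei and Chen (2020) and Jin, Miao and Su (2021). The general theory of CV variance starts from the covariance between folds (Bengio and Grandvalet, 2004). Central limit theorems hold for stable algorithms (Austern and Zhou, 2020; Bayle et al., 2020). Closest to our problem, Bayle, Janson and Mackey (2026) prove that the stability condition fails when two Lasso fits are compared, and observe undercoverage numerically. Recent variance formulas appear in O'Connell and Speiser (2026) and, for high-dimensional regression, in arXiv:2612.22189 and arXiv:2612.41595. To our knowledge, none of these covers a noise eigenvector. Such a vector is very unstable: changing a vanishing fraction of the data can make it nearly orthogonal to itself (Bordenave, Lugosi and Zhivotovskiy, 2020; Wang, 2023; Bao et al., 2025).

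We determine the exponent of the mean squared error for every $K$, and its exact constant for $K\le n^{1/3-\varepsilon}$. There are transitions at $K=n^{1/4}$ and $K=n^{1/3}$. The mean squared error of leave-one-out exceeds that of ten-fold DCV by a factor $n^{1/3+o(1)}$. Its limit law comes from the edge of the random matrix spectrum. We know of no earlier Airy-type limit for a CV statistic.

Section 2 gives the model, Section 3 the statistic, and Section 4 the results. Section 5 concludes. Proofs are in the Appendix.

## 2. Factor model and estimated loadings

We observe the $n\times p$ matrix $X$ with rows
$$x_i=L^0f_i^0+e_i,\qquad L^0\in\mathbb R^{p\times d_0}.$$
The rows are divided, independently of the data, into folds $M_1,\dots,M_K$. Write $X_{-M_k}$ for $X$ without the rows in $M_k$. The estimated loading space with $d$ factors is spanned by the $d$ leading eigenvectors of $X_{-M_k}^\top X_{-M_k}$. Let $P^{k,d}$ be the projection onto it, with diagonal entries $w_s^{k,d}$.

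## 3. The cross-validated cost of a surplus factor

The criterion of Zeng, Xia and Zhang (2019) is
$$DCV(d)=\frac1n\sum_{k=1}^K\sum_{i\in M_k}V_i^{k,d},\qquad V_i^{k,d}=\frac1p\sum_{s=1}^p\frac{\{(I-P^{k,d})x_i\}_s^2}{(1-w_s^{k,d})^2}.$$
DCV rejects the first surplus factor when $DCV(d_0+1)>DCV(d_0)$. With $\sigma^2$ the error variance, put, for $i\in M_k$,
$$D_i=\frac p{\sigma^2}\big(V_i^{k,d_0+1}-V_i^{k,d_0}\big),\qquad \Delta=\frac1n\sum_{i=1}^nD_i,\qquad \hat s^2=\frac1n\sum_{i=1}^n(D_i-\Delta)^2 .$$
Thus $\Delta=p\{DCV(d_0+1)-DCV(d_0)\}/\sigma^2$, and $\hat s/\sqrt n$ is its usual standard error.

Lemma 2 shows that the expectation of $D_i$ given its training sample is $1+O_p(n^{-1+\delta})$ for every $\delta>0$. So the conditional and unconditional targets of CV can both be taken to be $1$, whatever the value of $K$.

## 4. Asymptotic variance and distribution

**Assumption 1.** The vectors $f_i^0\sim N(0,I_{d_0})$ and $e_i\sim N(0,\sigma^2I_p)$ are all independent, and $d_0\ge0$ is fixed.

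**Assumption 2.** $L^0$ is deterministic with bounded entries. The eigenvalues of $L^{0\top}L^0/p$ lie in a fixed compact subset of $(0,\infty)$.

**Assumption 3.** $p/n\to\rho\in(0,\infty)$ and $2\le K\le n$. Every fold has $m=n/K$ rows.

This is the most favourable setting for DCV, so the effects below are not caused by weak factors or correlated errors. Assumptions 1–3 hold throughout, $\varepsilon>0$ is fixed, and
$$\kappa=1+\rho^{-1/2},\qquad \nu_n=12\kappa^2K^4/n^2 .$$

**Theorem 1.**

(i) If $K\le n^{1/3-\varepsilon}$, then $E(\Delta-1)^2=(1+o(1))(2/n+\nu_n)$.

(ii) If $\liminf\log K/\log n\ge1/3$, then $E(\Delta-1)^2=n^{-2/3+o(1)}$.

**Theorem 2.** If $K\to\infty$ and $K\le n^{1/3-\varepsilon}$, then $(\Delta-1)/\sqrt{2/n+\nu_n}\Rightarrow N(0,1)$.

Let $\alpha_1>\alpha_2>\cdots$ be the Airy$_1$ point process, in which $\alpha_1$ has the real Tracy–Widom law. Define
$$\mathcal A=\lim_{y\to\infty}\mathcal A_y,\qquad \mathcal A_y=\sum_{j\ge2}\Big(\frac1{\alpha_1-\alpha_j}+\frac{\alpha_j}{\alpha_j^2+y^2}\Big)-\sqrt{y/2}.\tag{1}$$
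Lemma 6 shows that the limit exists in probability.

**Theorem 3.** If $m\le n^{1/3-\varepsilon}$, and in particular for leave-one-out, then
$$\tfrac12(\kappa n)^{1/3}(\Delta-1)\Rightarrow\mathcal A .$$
The law of $\mathcal A$ has no atoms, and $P(\mathcal A\ge x)\ge cx^{-2}$ for some $c>0$ and all large $x$.

**Corollary 1.** For every sequence $K$, $\hat s^2\to2$ in probability. Hence $\hat s^2/n$ is ratio-consistent for $E(\Delta-1)^2$ if and only if $K=o(n^{1/4})$.

Under the conditions of Theorem 2, if $K^4/n\to\tau\in[0,\infty]$, the interval $\Delta\pm q\hat s/\sqrt n$ covers $1$ with limiting probability
$$P\{|N(0,1)|\le q(1+6\kappa^2\tau)^{-1/2}\}.$$
Under the condition of Theorem 3, the limiting coverage is zero.

**Remark 1.** Theorem 3 covers, up to the factor $n^\varepsilon$, all fold sizes allowed by Zeng, Xia and Zhang (2019). There $\Delta$ is governed by $\sum_{j\ge2}(\lambda_1-\lambda_j)^{-1}$, the repulsion exerted on the largest noise eigenvalue by the others. The first-order value of this sum agrees with the formula of Ledoit and Péché (2011). Similar regularized sums over the Airy process appear in Bykhovskaya, Gorin and Sodin (2025), in connection with weak signals.

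**Remark 2.** For $K\to\infty$ with $K\le n^{1/3-\varepsilon}$, the surplus eigenvectors of two folds have mean squared overlap asymptotic to $2\kappa^2K^3/n$. The first transition therefore occurs while they are still nearly orthogonal. For $n=640$ and $p=270$, the largest design of Zeng, Xia and Zhang, this expression reaches one near $K=4$. Heuristically, their ten folds were already past both transitions.

## 5. Concluding remarks

The number of folds is a statistical choice as well as a computational one. Since $\Delta\to1$ in all regimes, the first surplus factor is rejected with probability tending to one for every $K$. However, tests and one-standard-error rules use a correct scale for this comparison only when $K=o(n^{1/4})$.

The results are asymptotic, and we report no simulations. They are proved for Gaussian white errors and the first surplus factor. For bounded $K$, and for $K$ between roughly $n^{1/3}$ and $n^{2/3}$, we have obtained the mean squared error as in Theorem 1 but not the limit law.

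## References

- Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.
- Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.
- Bao, Z., Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2025). Decorrelation transition in the Wigner minor process. arXiv:2503.06549.
- Bayle, A., Janson, L. and Mackey, L. (2026). The relative instability of model comparison with cross-validation. *ICML*; arXiv:2508.04409.
- Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.
- Bengio, Y. and Grandvalet, Y. (2004). No unbiased estimator of the variance of K-fold cross-validation. *JMLR* 5.
- Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19.
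- Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Relat. Fields* 177.
- Bourgade, P., Mody, K. and Pain, M. (2022). Optimal local law and central limit theorem for β-ensembles. *Commun. Math. Phys.* 390.
- Bykhovskaya, A., Gorin, V. and Sodin, S. (2025). How weak are weak factors? Preprint.
- Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Jin, S., Miao, K. and Su, L. (2021). On factor models with random missing. *J. Econometrics* 222.
- Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91.
- Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields* 151.
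- McLeish, D. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.
- O'Connell, N. and Speiser, J. (2026). A theory of cross-validation variance. arXiv:2611.14463.
- Owen, A. and Perry, P. (2009). Bi-cross-validation of the SVD and the nonnegative matrix factorization. *Ann. Appl. Stat.* 3.
- Ramírez, J., Rider, B. and Virág, B. (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24.
- Wang, H. (2023). Resampling sensitivity of high-dimensional PCA. arXiv:2212.14531.
- Wei, J. and Chen, H. (2020). Determining the number of factors in approximate factor models by twice K-fold cross validation. *Econ. Lett.* 191.
- Zeng, X., Xia, Y. and Zhang, L. (2019). Double cross validation for the number of factors in approximate factor models. arXiv:1907.01670.
- *A stability theory of cross-validation: bias and variance in high dimensions.* arXiv:2612.22189.
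- *The variance of cross-validation in the proportional regime: exact laws and critical learners.* arXiv:2612.41595.

## Appendix: Proofs for Theorems

Take $\sigma=1$ and $N=n-m$. An event has *overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$. Write $A\prec B$ or $A=O_\prec(B)$ if $|A|\le n^\delta B$ with overwhelming probability for every $\delta>0$. We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the operator, Frobenius and $L^2$ norms.

Let $U$ and $U_\perp$ be orthonormal bases of the column space of $L^0$ and of its complement. Then $Z=XU_\perp$ is standard Gaussian, with rows $g_i$. In statements about $Z$ alone, we rename $p-d_0$ as $p$.

For an $m$-set $M$, let $\phi_M$ be the leading unit eigenvector of $Z_{-M}^\top Z_{-M}$. Let $\hat\phi_k$ be the $(d_0+1)$th unit eigenvector of $X_{-M_k}^\top X_{-M_k}$. Put
$$\xi_M=\sum_{i\in M}\{(g_i^\top\phi_M)^2-1\},\qquad T=\frac1n\sum_k\xi_{M_k},\qquad T_X=\frac1n\sum_k\sum_{i\in M_k}\{(x_i^\top\hat\phi_k)^2-1\}.$$

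For an $N\times p$ standard Gaussian matrix with leading right singular vector $\phi$, let $\Phi=\phi\phi^\top$ and
$$\theta(h)=E\big\|E[\Phi\mid\text{first }N-h\text{ rows}]\big\|_F^2,\qquad\theta_1(h)=\theta(h-1)-\theta(h).$$
Equivalently, $\theta(h)=E(\phi^\top\phi')^2$, where $\phi'$ is computed after resampling $h$ rows.

**Wishart notation.** Let $S=Z^\top Z$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Put $R(z)=(z-S)^{-1}$ and $\hat t=\operatorname{tr}R$. The Marchenko–Pastur approximation $t(z)$ to $\hat t(z)$ inverts
$$z_n(t)=p/t+n/(1-t).$$
On $(0,1)$ this function is minimized at $t_n=\sqrt p/(\sqrt n+\sqrt p)$, with value $\lambda_+=\lambda_+(n)=(\sqrt n+\sqrt p)^2$. Put
$$a=\frac1{1-t_n}\to1+\sqrt\rho,\qquad b=\tfrac12z_n''(t_n)=\frac{\lambda_+^2}{\sqrt{np}}\sim\frac{na^4}{\sqrt\rho}.$$
We parametrize $z=z_n(t_n-u)$. Then $t(z)=t_n-u$ and $z-\lambda_+\sim bu^2$ as $u\to0$. For $h=o(n)$,
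$$z_n(t)=z_{n-h}(t)+\frac h{1-t},\qquad t_{n-h}-t_n\sim\frac{a^2h}{2b}.\tag{2}$$

We use the following known facts, valid when $p/n$ stays in a compact subset of $(0,\infty)$.

- **(F1)** For $j\le\min(n,p)/2$, $|\lambda_j-\gamma_j|\prec n^{1/3}j^{-1/3}$, where $\gamma_j$ is deterministic and $\lambda_+-\gamma_j\asymp n^{1/3}j^{2/3}$.
- **(F2)** $|\hat t-t|\prec1/\eta$ if $\eta=\operatorname{Re}z-\lambda_+\in[n^{1/3+\varepsilon},n]$ and $|\operatorname{Im}z|\lesssim\eta$.
- **(F3)** $b^{-1/3}(\lambda_j-\lambda_+)\Rightarrow\alpha_j$, jointly for finitely many $j$.
- **(F4)** Let $O$ be Haar orthogonal of order $n$, let $A,B$ be symmetric, and let $x,y$ be unit vectors. Then $x^\top OAO^\top y-x^\top y\operatorname{tr}A/n\prec\|A\|_F/n$, and $\operatorname{Var}\operatorname{tr}(OAO^\top B)\lesssim\|A\|_F^2\|B\|_F^2/n^2$.

Fact (F1) and the local law $|\hat t-t|\prec1/|\operatorname{Im}z|$ are in Bloemendal et al. (2014). They give (F2) by Cauchy's formula. Fact (F3) is in Ramírez, Rider and Virág (2011), and (F4) is standard.

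Suppose $n^{-1/3+\varepsilon}\lesssim u_0\to0$, and let $u,u'$ lie in the complex disc $|u-u_0|\le u_0/4$. By (F1), (F2) and Cauchy's formula, with overwhelming probability $\|R\|_F^2\lesssim1/(nu_0)$ and
$$\operatorname{tr}R^2\sim\frac1{2bu},\qquad\operatorname{tr}R^4\sim\frac1{16b^3u^5},\qquad\operatorname{tr}R(z')^2R(z)\sim\frac1{2b^2u'(u+u')^2}.\tag{3}$$

Finally, Gaussian integration by parts gives, for a smooth function $f(Z)$, the loop equation
$$E\big[f\,\{\mathcal P(\hat t)-\operatorname{tr}SR^2\}\big]=E\langle\nabla f,ZR\rangle,\qquad\mathcal P(x)=(zx-p)(1-x)-nx.\tag{4}$$
Indeed, $\langle Z,ZR\rangle=z\hat t-p$, and the divergence of $ZR$ is $n\hat t+\hat t\operatorname{tr}SR+\operatorname{tr}SR^2$. Note that $\mathcal P(t)=0$ and $\mathcal P'(t)\sim2\lambda_+u$.

Integration by parts is always done with $z$ at distance at least $n^{-10}$ from the real axis, where resolvents are polynomially bounded. Cauchy's formula is applied on the event in (F1). Passing between these conventions causes negligible errors.

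### A.1. Proofs of the main results

**Proof of Theorem 1.** By Lemma 2, for every $\delta>0$,
$$\|\Delta-1+T\|_2\lesssim n^{\delta-1/3}m^{-1/2}.\tag{5}$$
This is $o(n^{-1/2})$ when $K\le n^{1/3}$, so for (i) it suffices to study $T$. Lemma 4 gives
$$ET^2=2/n+2(1-1/K)c(m),\qquad|c(m)|\le\theta_1(m).\tag{6}$$

Passing to subsequences, we may assume that $K$ is fixed or diverges. If it is fixed, then Lemma 3 and the monotonicity and convexity of $\theta$ give
$$\theta_1(m)\lesssim\theta(\lceil m/2\rceil)/m\le\theta(\lceil n^{0.9}\rceil)/m=o(1/n).$$

Now let $K\to\infty$ with $K\le n^{1/3-\varepsilon}$. Since $\theta$ is convex, the relation $\theta(h)\sim2\kappa^2n^2/h^3$ of Lemma 3 may be differenced. Thus $\theta_1(h)\sim\nu_n/2$ for $h\sim m$. Also $\theta_1(h)\lesssim\nu_n$ and $\theta(h)\lesssim m\nu_n$ for $h\ge m/4$.

Fix a set of $jm$ rows, $j\ge2$, and let $T^{(j)}$ be the average of $\xi_M/m$ over its $m$-subsets. For two independent uniform such subsets, $|M\cap M'|$ is hypergeometric with mean $m/j$. It exceeds $3m/4$ with probability at most $e^{-cm}$. Lemma 4 therefore gives
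$$E(T^{(j)})^2\lesssim\nu_n,\qquad E(T^{(j)})^2=2c(m)+o(\nu_n)\ \text{ if }j\to\infty.\tag{7}$$

Put $\bar T=T^{(K)}$, and take the statistic $W$ of Lemma 5 with $u_0=v$. It is symmetric in the rows, so $E\bar TW=ETW\sim\nu_n\sim EW^2$. By Cauchy–Schwarz, $E\bar T^2\ge(1+o(1))\nu_n$. The reverse bound follows from (7) and $c(m)\le\theta_1(m)$. Hence
$$2c(m)\sim\nu_n,\qquad E(\bar T-W)^2=o(\nu_n),\tag{8}$$
and (6) proves (i).

For (ii), the upper bound follows from (5), (6), $\theta_1(m)\le\theta_1(1)$ and Lemma 3(b). For the lower bound, take $u_0=n^{-1/3+\delta}$ in Lemma 5. Then
$$ET^2\ge(ETW)^2/EW^2\gtrsim n^{-2/3-4\delta}.$$
If $m\ge n^{1/4}$, (5) transfers this bound to $\Delta$. If $m<n^{1/4}$, use Theorem 3 and Fatou's lemma. ∎

**Proof of Theorem 2.** We may draw the folds uniformly at random. Let $\mathcal G_k$ be generated by $Z,M_1,\dots,M_k$. Put $\xi_k=\xi_{M_k}$ and $\bar\xi_k=E[\xi_k\mid\mathcal G_{k-1}]$.

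Then $\bar\xi_k$ is distributed as $mT^{(K-k+1)}$, and $E[\bar\xi_k\mid\mathcal G_0]=m\bar T$. Thus $E(\bar\xi_k-m\bar T)^2=E\bar\xi_k^2-m^2E\bar T^2$. By (7), this is $o(m^2\nu_n)$ uniformly for $k\le K-\sqrt K$, and $O(m^2\nu_n)$ for all $k<K$. For $k=K$ it is at most $2m$. With (8), we obtain
$$T=W+\sqrt{2/n}\sum_k\chi_k+o_p\big(\sqrt{\nu_n}+n^{-1/2}\big),\qquad\chi_k=\frac{\xi_k-\bar\xi_k}{\sqrt{2n}} .$$

The $\chi_k$ are martingale differences, and $n^{-1}\sum_kE\bar\xi_k^2\lesssim m\nu_n+1/K\to0$. Since $E\xi_k^4\lesssim m^2$, the last claim of Lemma 4 gives $\sum_k\xi_k^2/(2n)\to1$ in probability. Therefore
$$\sum_k\chi_k^2\to1\text{ in probability},\qquad E\max_k\chi_k^2\lesssim K^{-1/2}\to0.$$

These are the hypotheses of the martingale central limit theorem (McLeish, 1974). Applied conditionally on $\mathcal G_0$, it shows that $\sum_k\chi_k$ is asymptotically standard normal and independent of $W$. Lemma 5 and (5) complete the proof. ∎

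**Proof of Theorem 3.** Let $(\ell_j,\psi_j)$ be the eigenpairs of $XX^\top$. The rows of $X$ are i.i.d. centred Gaussian, so the eigenvector matrix may be taken Haar and independent of the eigenvalues. Write $*$ for the index $d_0+1$, and put
$$G_\mu=\sum_{j\ne*}\frac{\psi_j\psi_j^\top}{\mu-\ell_j},\qquad G=G_{\ell_*}.$$
Lemmas 1, 2(c) and 6 give
$$\operatorname{tr}G=1/a+\zeta+O_p(n^{-2/3}),\qquad\ell_*=a^2n\{1+O_p(n^{-2/3})\},\tag{9}$$
where $b^{1/3}\zeta\Rightarrow\mathcal A$. Here we used $t_n+(n-p)/\lambda_+=1/a$. The constants $a,b$ refer to the Gaussian matrix in Lemma 2(c).

Fix $\delta$ small compared with $\varepsilon$. With probability tending to one, $\ell_*-\ell_{*+1}\ge n^{1/3-\delta}$ and $\|G\|_F\le\vartheta:=n^{2\delta-1/3}$. We condition on eigenvalues with these properties and with $\operatorname{tr}G\asymp1$.

Fix a fold $M$. Let $w$ be the restriction of $\psi_*$ to $M$, and let $\hat w=w/|w|$. For $\mu\in I=[\ell_*-n^\delta m,\ell_*]$, write
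$$A_\mu=(G_\mu)_{MM}=\frac{\operatorname{tr}G}n(I_m+\mathcal E+\mathcal E'),\qquad\mathcal E=\frac n{\operatorname{tr}G}G_{MM}-I_m,\qquad B=(G^2)_{MM}.$$
Apply (F4), conditionally on $\psi_*$ for the bounds involving $\hat w$. This gives
$$|w|^2\prec\frac mn,\quad\|\mathcal E\|\prec m\vartheta,\quad|\mathcal E\hat w|^2\prec m\vartheta^2,\quad\|B\|\prec\frac{m\vartheta^2}n,\quad\hat w^\top B\hat w\prec\frac{\vartheta^2}n .$$
Moreover, $0\preceq\mathcal E'\preceq Cn^{1+\delta}mB$ and $G_\mu^2\preceq4G^2$. In particular, $\|\mathcal E\|+\|\mathcal E'\|=o(1)$. Both $\hat w^\top\mathcal E'\hat w$ and $|\mathcal E'\hat w|^2$ are $O_\prec(n^\delta m\vartheta^2)$.

The $MM$ block of $(\mu-XX^\top)^{-1}$ is $A_\mu-ww^\top/(\ell_*-\mu)$. It is singular exactly when $\ell_*-\mu=w^\top A_\mu^{-1}w$, and then $\mu$ is an eigenvalue of $X_{-M}X_{-M}^\top$. Since $w^\top A_\mu^{-1}w\prec m$, such a root exists in $I$. By interlacing and Lemma 2(c), the $*$th eigenvalue $\mu$ of $X_{-M}X_{-M}^\top$ thus lies in $I$.

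Extend its unit eigenvector $\psi$ by zeros on $M$. Then $(XX^\top-\mu)\psi=y$, where $y=\sqrt\mu X_M\hat\phi$ is supported on $M$. Hence $\psi=-(\mu-XX^\top)^{-1}y$. The condition $\psi_M=0$ forces $y\propto A_\mu^{-1}w$, and $|\psi|=1$ gives
$$X_M\hat\phi=\pm\frac{A_\mu^{-1}w}{\sqrt\mu\,\{1+w^\top A_\mu^{-1}(G_\mu^2)_{MM}A_\mu^{-1}w\}^{1/2}}.\tag{10}$$
Inserting the preceding bounds,
$$\frac1n|X_M\hat\phi|^2=\frac{n|w|^2}{\ell_*(\operatorname{tr}G)^2}\Big\{1-2\hat w^\top\mathcal E\hat w+O_\prec(n^\delta m\vartheta^2)\Big\}.$$
The last error is $o(n^{-1/3})$, because $m\le n^{1/3-\varepsilon}$.

Now sum over folds, extending each $w_k$ by zeros, and put $C_*=\sum_kw_kw_k^\top$. Then $\operatorname{tr}C_*=1$ and $\psi_*^\top C_*\psi_*=\|C_*\|_F^2\prec m/n$. By (F4), conditionally on $\psi_*$,
$$\sum_kw_k^\top\mathcal E_kw_k=\frac{n\operatorname{tr}GC_*}{\operatorname{tr}G}-1=O_p\big(n^\delta\{m/n+\vartheta\sqrt{m/n}\}\big)=o_p(n^{-1/3}).$$
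Therefore, by (9),
$$T_X=\frac n{\ell_*(\operatorname{tr}G)^2}-1+o_p(n^{-1/3})=-2a\zeta+o_p(n^{-1/3}).$$
Lemma 2(b) gives $\Delta-1=2a\zeta+o_p(n^{-1/3})$, and $ab^{-1/3}\sim(\kappa n)^{-1/3}$. The properties of $\mathcal A$ are proved in Lemma 6. ∎

**Proof of Corollary 1.** We have $T_X\to0$ in probability. By Lemma 2(a), it therefore suffices to show that $n^{-1}\sum_k\sum_{i\in M_k}(x_i^\top\hat\phi_k)^4\to3$. If $m\to\infty$, this is the law of large numbers in $L^2$ within each fold.

If $m$ is bounded, (10) gives $X_M\hat\phi=\pm\sqrt n\,\{w+o(|w|)\}$ uniformly over folds. The average is then $n\sum_i\psi_{*i}^4+o_p(1)$, which tends to $3$. The other claims follow from Theorems 1–3. ∎

### A.2. Supporting lemmas and their proofs

**Lemma 1.** Let $\Gamma=\min\{1,\sum_{j=2}^p(\lambda_1-\lambda_j)^{-2}\}$. For all $\delta,D>0$,
$$P(\lambda_1-\lambda_2\le x)\lesssim n^{\delta-2/3}x^2+n^{-D},\qquad E\Gamma\lesssim n^{\delta-2/3}.$$

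*Proof.* Given $(\lambda_j)_{j\ge2}$, the Wishart density of $\lambda_1$ on $(\lambda_2,\infty)$ is proportional to $(\lambda-\lambda_2)\exp\int^\lambda H$, where
$$H(\lambda)=\sum_{j=3}^p\frac1{\lambda-\lambda_j}+\frac{n-p-1}{2\lambda}-\frac12.\tag{11}$$
At $\lambda_+$, the last two terms sum to $-t_n+O(1/n)$.

For $\lambda\le\lambda_2+n^{1/3}$, bound each summand below by its value at $\lambda_++n^{1/3+\delta}$. By (F1) and (F2), $H\ge-n^{\delta-1/3}$ on this range with overwhelming probability. So the exponential factor decreases by at most a factor $e$ within distance $n^{1/3-\delta}$ of $\lambda_2$. As $\delta$ is arbitrary, this proves the first claim.

For the second claim, use the first for $j\le n^\delta$ and (F1) for the other terms. ∎

**Lemma 2.**

(a) For $i\in M_k$, $D_i=2-(x_i^\top\hat\phi_k)^2+O_\prec(n^{-1/2})$. Given $X_{-M_k}$, both the mean of $D_i$ and the variance of $x_i^\top\hat\phi_k$ equal $1+O_\prec(1/n)$.

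(b) For every $\delta>0$, $\|\Delta-1+T_X\|_2\lesssim n^\delta(mn)^{-1/2}$ and $\|T_X-T\|_2\lesssim n^{\delta-1/3}m^{-1/2}$.

(c) With overwhelming probability, the $d_0$ largest eigenvalues of $XX^\top$ are $\gtrsim n^2$. The others differ by $O(1)$, in order, from those of $Z'Z'^\top$, where $Z'$ is an $(n-d_0)\times(p-d_0)$ standard Gaussian matrix. The analogous statement holds for each $X_{-M_k}$.

*Proof.* Fix a training sample and suppress its subscript. All bounds hold with overwhelming probability.

*Eigenvalues.* The matrix $Y=XU$ is independent of $Z$. Its column space is uniformly distributed, and its least squared singular value is $s_0\gtrsim n^2$. Also $XX^\top=YY^\top+ZZ^\top$ and $\|Z\|^2\lesssim n$.

Let $Q_Y$ project onto the complement of the column space of $Y$. Young's inequality for the off-diagonal blocks, and the Courant–Fischer theorem, give
$$\lambda_j(Q_YZZ^\top Q_Y)-2\|Z\|^4/s_0\le\lambda_{d_0+j}(XX^\top)\le\lambda_j(Q_YZZ^\top Q_Y).$$
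The same argument applies to the full sample, which proves (c).

*Eigenvectors.* Let $(\mu_j,\psi_j)$ be the eigenpairs of $ZZ^\top$, so that $|(I-Q_Y)\psi_j|\prec n^{-1/2}$. Let $(\ell,\psi)$ be the $(d_0+1)$th eigenpair of $XX^\top$. Since $\lambda_1(Q_YZZ^\top Q_Y)\ge\mu_1|Q_Y\psi_1|^2$, we have $\ell\ge\mu_1-O_\prec(1)$.

Put $y=YY^\top\psi=(\ell-ZZ^\top)\psi$, and let $\Pi$ project onto $\psi_1,\dots,\psi_{d_0}$. Because $0\le\ell-\mu_j\le\ell$ for $j>d_0$,
$$|(I-\Pi)y|^2\le\ell\,\psi^\top(I-\Pi)y\le\ell\,\big(|y|^2/s_0+|\Pi y|\big).$$
As $Q_Yy=0$, we have $|\Pi y|\prec n^{-1/2}|y|$. It follows that $|y|\prec n^{1/2}$ and $|\psi_j^\top y|\prec1$.

Now $\hat\phi=X^\top\psi/\sqrt\ell$. Hence $|U^\top\hat\phi|\le|y|/\sqrt{s_0\ell}\prec1/n$, and $|L^{0\top}\hat\phi|^2\prec1/n$. Also $\psi_j^\top\psi=\psi_j^\top y/(\ell-\mu_j)$, which gives
$$1-(\hat\phi^\top U_\perp\phi_M)^2\prec\Gamma+1/n .$$
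Here $\Gamma$ refers to the training part of $Z$. If $\mu_1-\mu_2\le n^\delta$, the bound is trivial up to a factor $n^{2\delta}$.

Given the training sample, $(x_i^\top\hat\phi)^2-(g_i^\top\phi_M)^2$ therefore has mean $O_\prec(1/n)$ and variance $O_\prec(\Gamma+1/n)$. Average within each fold, apply Lemma 1, and use the triangle inequality across folds. This bounds $\|T_X-T\|_2$.

*The second stage.* Let $Q=I-P^{k,d_0}$. From $\|QX^\top\|^2=\ell\lesssim n$ we get $\|QL^0\|\lesssim1$. Hence $\|P^{k,d_0}-UU^\top\|\lesssim n^{-1/2}$, and $w_s^{k,d_0}\lesssim1/n$ by Assumption 2.

Invariance under rotations of the span of $U_\perp$ gives $\max_s\hat\phi_s^2\prec1/n$. It also shows that $1-w_s^{k,d_0+1}$ stochastically dominates a constant multiple of a $\mathrm{Beta}\big(\frac{p-2d_0-1}2,\frac{d_0+1}2\big)$ variable. Its negative moments are bounded for large $p$, so exceptional events are negligible in $L^2$.

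With $r=Qx_i$ and $\omega=\hat\phi^\top x_i$, direct expansion gives
$$D_i=-\omega^2+\sum_s\beta_sr_s^2-2\omega\sum_s\epsilon_s\hat\phi_sr_s+\omega^2\sum_s\epsilon_s\hat\phi_s^2 ,$$
where
$$\epsilon_s=(1-w_s^{k,d_0+1})^{-2}-1\prec1/n,$$
$$\beta_s=(1-w_s^{k,d_0+1})^{-2}-(1-w_s^{k,d_0})^{-2}=2\hat\phi_s^2\{1+O_\prec(1/n)\}.$$

The conditional covariance of $r$ is $\Sigma_r=Q+QL^0L^{0\top}Q$. It satisfies $\|\Sigma_r\|\lesssim1$ and $\sum_s|(\Sigma_r)_{ss}-1|\lesssim1$. So the last two terms of $D_i$ are $O_\prec(1/n)$. The term $\sum_s\beta_sr_s^2$ has conditional mean $2+O_\prec(1/n)$ and conditional variance $O_\prec(1/n)$. This proves (a), and averaging within folds completes (b). ∎

**Lemma 3.**

(a) If $n^{2/3+\varepsilon}\le h=o(n)$, then $\theta(h)\sim2N^2\lambda_+(N)/(ph^3)$. When $N\sim n$, this is asymptotic to $2\kappa^2n^2/h^3$.

(b) For every $\delta>0$, $\theta_1(1)\lesssim n^{\delta-2/3}$.

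*Proof.* (a) Here $a,b$ refer to $N$ rows. Write the Gram matrix as $S_0+G^\top G$, where $G$ holds the last $h$ rows. Put $\Psi=E[\Phi\mid S_0]$ and $f(A)=E_G\lambda_{\max}(A+G^\top G)$. Then
$$f(S_0+D)\ge f(S_0)+\langle\Psi,D\rangle,\qquad f(S_0)\ge\lambda_+(N)-O_\prec(n^{1/3}).\tag{12}$$

We bound $f$ from above by Gaussian comparison, as in Davidson and Szarek (2001). Adding a multiple of $I$ if necessary, let $A\succeq0$. Then
$$\lambda_{\max}(A+G^\top G)^{1/2}=\sup_{|x|=1,\,|y|\le1}\big\{(1-|y|^2)^{1/2}|A^{1/2}x|+y^\top Gx\big\}.$$
Let $g\in\mathbb R^h$ and $g'\in\mathbb R^p$ be independent standard Gaussian vectors. The increments of $y^\top Gx$ have variances no larger than those of $y^\top g+|y|x^\top g'$. The Sudakov–Fernique and Poincaré inequalities give
$$f(A)\le1+E\sup_{|x|=1}\big\{x^\top Ax+(|g|+x^\top g')_+^2\big\}.$$

Let $z_0>\lambda_{\max}(A)$ and $q=g'^\top(z_0-A)^{-1}g'$. If $q<1$, then
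$$(|g|+x^\top g')^2\le\frac{|g|^2}{1-q}+\frac{(x^\top g')^2}q\le\frac{|g|^2}{1-q}+x^\top(z_0-A)x.$$
So the supremum is at most $z_0+|g|^2/(1-q)$.

Choose $z_0=z_{N-h}(t_N)$, and put $R_0=(z_0-S_0)^{-1}$ and $v_h=t_{N-h}-t_N\asymp h/n$. The distance from $z_0$ to $\lambda_+(N-h)$ is $\eta\sim bv_h^2$. Take $A=S_0+D$ with $D$ symmetric and $\|D\|_F=\eta/4$. By (F2), (3) and the resolvent expansion,
$$Eq=t_N+\operatorname{tr}R_0^2D+O_\prec(1/\eta),\qquad(\operatorname{tr}R_0^2D)^2\lesssim v_h/\eta,\qquad\operatorname{Var}q\lesssim1/h .$$
With overwhelming probability, $q$ is bounded away from $1$. Expanding $1/(1-q)$ at $t_N$, and using $z_0+ah=\lambda_+(N)$ from (2),
$$f(S_0+D)\le\lambda_+(N)+\langle\Psi_0,D\rangle+O_\prec(h/\eta),\qquad\Psi_0=a^2hR_0^2 .$$

Since $h/\eta\lesssim n^{1/3}$, comparison with (12) gives $\langle\Psi-\Psi_0,D\rangle\prec n^{1/3}$, uniformly in $D$. Taking $D$ proportional to $\Psi-\Psi_0$ yields
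$$\|\Psi-\Psi_0\|_F\prec n^{1/3}/\eta\asymp(nv_h^3)^{-2/3}.$$
By (2) and (3), $\|\Psi_0\|_F^2\sim1/(4bv_h^3)\sim2N^2\lambda_+(N)/(ph^3)$. Since $nv_h^3\gtrsim n^{3\varepsilon}$, the difference $\Psi-\Psi_0$ is negligible. This proves (a).

(b) Let $(\Lambda_j,\phi_j')$ be the eigenpairs of the Gram matrix without its last row $g$. Then
$$(\lambda_1-\Lambda_j)\,\phi^\top\phi'_j=(g^\top\phi'_j)(g^\top\phi).$$
The first factor on the right is $O_\prec(1)$ by independence. So is the second, because the left singular vector is uniformly distributed. As $\lambda_1\ge\Lambda_1$, we get $1-(\phi^\top\phi_1')^2\prec\Gamma$, with $\Gamma$ computed from the $\Lambda_j$. Finally, $\theta_1(1)\le E\|\Phi-\phi'_1\phi_1'^\top\|_F^2$, and Lemma 1 applies. ∎

**Lemma 4.** The function $\theta$ is decreasing and convex. There is a function $c$ such that, for $m$-sets with $|M\setminus M'|=h\ge1$,
$$E\xi_M\xi_{M'}=2(m-h)\theta(h)+2h^2c(h),$$
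$$|c(h)|\le\theta_1(h),\qquad|c(h)-c(m)|\le\theta_1(h)-\theta_1(m).$$
Also $E\xi_M^2=2m$. For disjoint $M,M'$,
$$|\operatorname{Cov}(\xi_M^2,\xi_{M'}^2)|\lesssim m^2\theta(\lceil m/2\rceil)+m^{3/2}.$$

*Proof.* We use an orthogonal expansion, as in the study of chaos (Chatterjee, 2014). Let $\Phi=\sum_A\Phi_{|A|}(g_A)$ be the Hoeffding decomposition in the $N$ rows. Put $\pi_r=E\|\Phi_r\|_F^2$. Then
$$\theta(h)=\sum_r\binom{N-h}r\pi_r,\qquad\theta_1(h)=\sum_r\binom{N-h}{r-1}\pi_r,$$
which proves monotonicity and convexity.

The kernel $k_r(g;g_A)=\langle\Phi_r(g_A),gg^\top-I\rangle$ has conditional mean zero in each argument, and $Ek_r^2=2\pi_r$. Moreover,
$$\xi_M=\sum_{i\in M}\sum_{A\subset M^c}k_{|A|}(g_i;g_A).$$
A term $(i,A)$ of $\xi_M$ and a term $(j,A')$ of $\xi_{M'}$ are orthogonal unless they involve the same rows. There are two such cases.

- If $i=j$, then $A=A'\subset(M\cup M')^c$. These terms contribute $2(m-h)\theta(h)$.
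- If $i\ne j$, then $i\in M\setminus M'$ and $j\in M'\setminus M$. The other $r-1$ rows lie in $(M\cup M')^c$. The expectation is $2c_r\pi_r$, where $c_r\in[-1,1]$ is the correlation between $k_r$ and the kernel with $g$ and one other argument exchanged.

Thus $c(h)=\sum_r\binom{N-h}{r-1}c_r\pi_r$ has the stated properties. The value of $E\xi_M^2$ follows because $\xi_M+m$ is $\chi^2_m$.

For the last claim, $\xi_M^2-2m$ differs by $O(\sqrt m)$ in $L^2$ from
$$\sum_{i\ne j\in M}\big\langle\Phi\otimes\Phi,\ (g_ig_i^\top-I)\otimes(g_jg_j^\top-I)\big\rangle .$$
Decompose $\Phi\otimes\Phi$ in the same way, with weights $\pi_r'$. Matching rows as above bounds the covariance of two such sums by a constant times
$$m^4\sum_r\binom{N-m}{r-2}\pi'_r\lesssim m^2\sum_r\binom{N-\lceil m/2\rceil}r\pi_r'=m^2E(\phi^\top\phi')^4\le m^2\theta(\lceil m/2\rceil).$$
The first inequality follows from Vandermonde's identity, and $\phi'$ has $\lceil m/2\rceil$ rows resampled. ∎

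**Lemma 5.** Let $v=t_N-t_n$, and suppose $\max(v,n^{-1/3+\varepsilon})\lesssim u_0\to0$. With $z=z_n(t_n-u)$, define
$$W=-2a\,\partial_u\big\{u(\hat t-E\hat t)\big\}\big|_{u=u_0}.$$
Then
$$ETW\sim\frac{12a^2}{b^2(u_0+v)^4},\qquad EW^2\sim\frac{12a^2}{b^2(2u_0)^4},$$
and $W/\|W\|_2\Rightarrow N(0,1)$. For $u_0=v$, both expressions are asymptotic to $\nu_n$.

*Proof.* Let $u$ range over the disc $|u-u_0|\le u_0/4$. Put $\eta=nu_0^2$ and $J=nu_0^3\gtrsim n^{3\varepsilon}$. Asymptotic relations that hold uniformly on the disc may be differentiated by Cauchy's formula.

*Covariance with $T$.* Write $S=S_-+G^\top G$, where $G$ is one fold $M$. Let $(\Lambda,\phi)$ be the leading eigenpair of $S_-$. Define
$$\varrho=E[\phi^\top R\phi\mid S_-],\qquad\Xi=E[\phi^\top RG^\top G\phi\mid S_-].$$
The resolvent identity gives $(z-\Lambda)\varrho=1+\Xi$.

Let $R_i$ be the resolvent without row $i\in M$, so that $Rg_i=R_ig_i/(1-g_i^\top R_ig_i)$. The row $g_i$ is independent of $(R_i,\phi)$. Gaussian concentration, (F2) and (3) give
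$$g_i^\top R_ig_i-t\prec(nu_0)^{-1/2},\qquad\phi^\top R_ig_i\prec\eta^{-1},\qquad\phi^\top(R-R_i)\phi\prec\eta^{-2}.$$
Summing over $i\in M$,
$$\Xi=\frac{m\varrho}{1-t}+O_\prec\Big(\frac m{\eta\sqrt{nu_0}}\Big).$$
The error is $O_\prec(J^{-1/2})$, since $m\lesssim nu_0$. By (2), $\{z_N(t)-\Lambda\}\varrho=1+o(1)$. By (F1), $z_N(t)-\Lambda\sim b(u+v)^2$. Hence $\Xi\sim am/\{b(u+v)^2\}$.

Integration by parts in the standard Gaussian vector $G\phi$ gives
$$E\,\xi_M\hat t=2E\,\phi^\top R^2G^\top G\phi=-2E\,\partial_z\Xi.$$
Since $dz/du\sim2bu$, we obtain
$$E\,T\hat t\sim\frac{2a}{b^2u(u+v)^3}.$$
Multiplying by $u$ and differentiating gives $ETW$.

*Variance and normality.* We argue as in Johansson (1998). Note that $\mathcal P(\hat t)=\mathcal P'(t)(\hat t-t)-z(\hat t-t)^2$. The fluctuations of $z(\hat t-t)^2$ and of $\operatorname{tr}SR^2$ are $O_\prec(n/\eta^2)$. For centred $f$, (4) therefore reads
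$$\mathcal P'(t)\,Ef\hat t=E\langle\nabla f,ZR\rangle+O\big(n^{1+\delta}\eta^{-2}\|f\|_2\big).\tag{13}$$

Take $f=\hat t(z')-E\hat t(z')$. Then $\langle\nabla f,ZR\rangle=2\operatorname{tr}SR(z')^2R(z)$, which is evaluated by (3). The error in (13) is smaller by a factor $O_\prec(1/J)$, so
$$\operatorname{Cov}\{\hat t(z),\hat t(z')\}\sim\frac1{2b^2uu'(u+u')^2}.$$
Multiplying by $uu'$ and differentiating in both variables gives $EW^2$.

Finally, let $\varphi(\omega)=Ee^{i\omega W/\|W\|_2}$, and take $f=e^{i\omega W/\|W\|_2}-\varphi(\omega)$. By (3), $\langle\nabla W,ZR\rangle$ is deterministic to leading order. So (13) gives
$$Ef\hat t=i\omega\varphi(\omega)\operatorname{Cov}(W,\hat t)/\|W\|_2+o(1/\eta).$$
Multiplying by $-2au$ and differentiating gives $\varphi'(\omega)=-\omega\varphi(\omega)+o(1)$, locally uniformly. This proves normality.

The value at $u_0=v$ follows from $v\sim a^2m/(2b)$ and $b\sim na^4/\sqrt\rho$. ∎

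**Lemma 6.** The limit (1) exists in probability. If $\zeta=\sum_{j=2}^p(\lambda_1-\lambda_j)^{-1}-t_n$, then $b^{1/3}\zeta\Rightarrow\mathcal A$. The law of $\mathcal A$ has no atoms, and $P(\mathcal A\ge x)\gtrsim x^{-2}$ for large $x$.

*Proof.* *A local law without loss.* We use an idea of Bourgade, Mody and Pain (2022). Fix $y\ge1$ and take $z=\lambda_++i\eta$ with $\eta=yb^{1/3}$. Put
$$e=|\hat t-t|,\qquad u_1=\sqrt{\eta/n}\gtrsim1/\eta,\qquad d=e+u_1.$$
The constants below do not depend on $y$, once $n$ is large.

The second root $t^\sharp$ of $\mathcal P$ satisfies $\operatorname{Im}t^\sharp\asymp|t^\sharp-t|\asymp u_1$, whereas $\operatorname{Im}\hat t<0$. Hence $|\mathcal P(\hat t)|\gtrsim ned$ and $|\mathcal P'(\hat t)|\lesssim nd$. Also $\operatorname{tr}S|R|^2=|\operatorname{Im}(z\hat t)|/\eta\lesssim nd/\eta$.

Equation (4) with $f=\overline{\mathcal P(\hat t)}$ now gives
$$E|\mathcal P(\hat t)|^2\lesssim\frac n\eta E\,|\mathcal P(\hat t)|\,d+\frac{n^2}{\eta^2}Ed^2 .$$
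Thus $Ee^2d^2\lesssim\eta^{-2}Ed^2$. This implies $(Ee^2)^2+u_1^2Ee^2\lesssim\eta^{-2}(Ee^2+u_1^2)$, and so
$$E|\hat t-t|^2\lesssim\eta^{-2}.\tag{14}$$

*Convergence.* Put $\alpha_j^n=b^{-1/3}(\lambda_j-\lambda_+)$, and define $\mathcal A_y^n$ as in (1) from these points. We have $b^{1/3}(t-t_n)\to-\sqrt{iy}$. The imaginary and real parts of (14) give, respectively,
$$\limsup_nE\sum_j\frac1{(\alpha_j^n)^2+y^2}\lesssim y^{-1/2},\qquad\limsup_n\big\|b^{1/3}\zeta-\mathcal A_y^n\big\|_2\lesssim1/y.\tag{15}$$

For fixed $y$ and bounded $\alpha_1$, the summands in (1) are $O(\alpha_j^{-2})$ as $\alpha_j\to-\infty$. So the first bound in (15) controls their tails uniformly in $n$. With (F3), this gives $\mathcal A_y^n\Rightarrow\mathcal A_y$, jointly for finitely many $y$.

The second bound and Fatou's lemma give $\|\mathcal A_y-\mathcal A_{y'}\|_2\lesssim1/y+1/y'$. Thus $\mathcal A$ exists, and the second bound also shows that $b^{1/3}\zeta\Rightarrow\mathcal A$.

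*Tail and atoms.* By (11), given $(\lambda_j)_{j\ge2}$, the gap $x=\alpha_1^n-\alpha_2^n$ has density proportional to $x\exp\int_0^x\tilde H$, where $\tilde H(x)=b^{1/3}H(\lambda_2+b^{1/3}x)$. At the realized gap,
$$1/x+\tilde H(x)=b^{1/3}\zeta+o_p(1).$$
Moreover, $\tilde H'(x)=-\sum_{j\ge3}(\alpha_2^n+x-\alpha_j^n)^{-2}+o(1)$, which is uniformly tight on compact sets by (F3) and (15). Hence $\sup_{[0,B]}|\tilde H|$ is tight for every $B$.

Consequently, for any $\delta\in(0,1/2)$ there are $B,B'$ with the following property. With probability at least $1-\delta$, we have $|\tilde H|\le B'$ on $[0,B]$, and the conditional probability of $x\le B$ is at least $1-\delta$.

On this event, the conditional density is comparable to $x$ on $(0,B]$. Therefore $1/x+\tilde H(x)\ge1/s-B'$ with probability $\gtrsim s^2$ for small $s$. The tail bound follows from the portmanteau theorem.

On the same event, $1/x+\tilde H(x)$ has derivative at most $-1/(2B^2)$ on $(0,B]$. It thus falls in any interval of length $s$ with probability at most $O(s)+2\delta$. Letting $s\to0$ and then $\delta\to0$ excludes atoms. ∎
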